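# One Axiom per Order: Complete Induction for the Ordered Cycles Fragment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verification conditions often use total orders that are meant to be well-founded or finite, and first-order logic can express neither property. Elad and Shoham proved that in the Ordered Self-Cycle (OSC) fragment finitely many induction axioms make up the difference, and that satisfiability under either semantics is decidable. OSC has one order on one sort, no functions leaving that sort, and no nested applications to its variable.

We extend both results to the *Ordered Cycles* (OC) fragment of universal sentences. OC allows many ordered sorts, many total orders per sort, arbitrary cycles of functions between these sorts, and nested terms. It still permits only one ordered variable at a time and one ordered argument per non-order symbol, and it restricts equalities and non-strict comparisons between nested terms. Each order may independently be required to be well-founded, upwards well-founded, or both, so finite and infinite sorts can be mixed. We prove that one induction axiom per order and required direction, computable in polynomial time, is sound and complete. Satisfiability under these semantics is 3EXPTIME-complete, and EXPTIME-complete when all sorts are ordered. The lower bounds hold already for OSC.

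## 1 Introduction

First-order models of protocols and heap-manipulating programs commonly replace numbers and lists by abstract total orders. A correct system may then fail to verify, because its negated verification condition has a model with an infinite descending chain of rounds, or with infinitely many nodes. Instances of well-founded induction remove some of these models without removing any real behavior. It is natural to ask when such instances suffice, and how many are needed.

Elad and Shoham [9] answered the first question for the OSC fragment of [8]. They eliminate all sorts but the ordered one, and add an induction axiom for each complete quantifier-free description of an unnamed element. The result is satisfiable exactly when the input has a well-founded model. Induction in both directions captures finite models, and both problems are decidable. The number of axioms is exponential in the size of the single-sorted formula, and the exact complexity is left open. Their later work [10] treats other kinds of orders under standard semantics, again with one ordered sort and unnested terms.

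These restrictions exclude simple situations. A protocol may have finitely many nodes and well-founded rounds, where each node has a current round and each round has an owner. Its nodes may be ordered both by position and by identifier. A sorted list compares the key of a cell with the key of the next cell. We show that induction remains complete when all these features are present together.

**Contributions.**

- We define OC, which contains skolemized OSC, and give each of its total orders a separate intended semantics (Definitions 4.1 and 4.2).
- We prove that one polynomial-size induction axiom per order and required direction is sound and complete for OC (Theorem 4.3). Quantifier-free induction, as used in [9], is incomplete for OC (Claim 7.1).
- We prove that satisfiability under these semantics is decidable, and determine its complexity for both OC and OSC (Theorem 4.4).
- When all sorts are ordered, we show that doubly exponential size suffices for the finite sorts and can be necessary (Theorem 4.5).

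Section 2 illustrates the argument and Section 3 gives background. Section 4 states the results, which Sections 5–7 prove. Section 8 discusses related work and Section 9 concludes.

## 2 Overview

### 2.1 Running Example

Take two ordered sorts, node and round, with functions $\mathit{cur}\colon\text{node}\to\text{round}$, $\mathit{own}\colon\text{round}\to\text{node}$ and $\mathit{prev}\colon\text{round}\to\text{round}$. Consider the conjunction of
$$\mathit{Bad}(r_0),$$
$$\forall r.\ \mathit{Bad}(r)\to \mathit{Stale}(\mathit{own}(r))\lor\big(\mathit{prev}(r)\prec r\land \mathit{Bad}(\mathit{prev}(r))\big),$$
$$\forall n.\ \mathit{Stale}(n)\to \mathit{Stale}(\mathit{own}(\mathit{cur}(n)))\land \mathit{cur}(n)\prec \mathit{cur}(\mathit{own}(\mathit{cur}(n))).$$

If rounds are well-founded, the least bad round has a stale owner. If nodes are finite, some stale node has a greatest current round, which contradicts the last formula. Neither assumption suffices alone.

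The sentence is outside OSC. Its refutation also needs a maximum in an order that is only assumed to have minima, and it obtains this maximum from the finiteness of another sort.

### 2.2 From Formulas to Games

We describe an element by its *type*, which records how certain terms compare at that element. In a game, Spoiler repeatedly moves from an element to one of its images, and Builder supplies the next type. Spoiler wins if these types force an infinite descent that the semantics forbids.

To handle the example, we call the images of finite sorts *anchors*. A descent in any order, in either direction, is forbidden if it keeps passing anchors. If Builder wins, we turn her strategy into an intended model.

### 2.3 From Games to Axioms

If Spoiler wins, we refute the formula by repeatedly minimizing a term over the elements that agree on the terms minimized so far. The sequence of terms depends on his strategy, which can be very large. However, every set that arises is a finite union of instances of one formula with two parameters: "$x$ has the type of $y$, and agrees with $y$ wherever $y'$ does." The axioms can therefore be written without solving the game.

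## 3 Background

**Logic and orders.** We use many-sorted first-order logic with equality $\approx$. Some binary relation symbols are *orders*, and all our structures interpret them as strict total orders. Thus "satisfiable" means satisfiable in the standard sense together with the total-order axioms. A *strict weak order* $R$ is the strict part of a total preorder. We write $<_R$ for $R$, $\le_R$ for the preorder, and $\sim_R$ for its equivalence.

**Induction axioms.** Following [9], for a formula $\psi(z)$ that may have further free variables, $\xi^\prec_{\min}[\psi]$ is the universal closure of
$$(\exists z.\,\psi(z))\to\exists z.\,\psi(z)\land\forall z'.\,(z'\prec z\to\neg\psi(z')).$$
It holds whenever $\prec$ is well-founded. The axiom $\xi^\prec_{\max}[\psi]$ uses $\succ$ instead, and holds whenever $\succ$ is well-founded. A totally ordered set is finite iff both $\prec$ and $\succ$ are well-founded.

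**OSC.** An OSC formula [8, 9] has one sort with one order, and $x$ is its only variable of that sort. Other symbols take at most one argument of that sort, and $x$ is the only non-ground term of that sort to which functions are applied. In the quantifier alternation graph, the only cycles, and the only edges leaving that sort, are self-loops on it.

**Games.** We use two standard results.

- A nondeterministic Büchi automaton with $k$ states can be converted, in exponential time, into a deterministic parity automaton with $2^{O(k\log k)}$ states and $O(k)$ priorities [16].
- A parity game with $N$ positions and $d$ priorities is positionally determined, and winning strategies can be computed in time $N^{O(d)}$ [17].

## 4 The Ordered Cycles Fragment

Sorts are divided into *parameter sorts* and *ordered sorts*. There is at least one ordered sort, each ordered sort has at least one order, and each sort has a constant. Adding unused symbols ensures this.

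An ordered sort is a *sink* if no function takes an argument of that sort. A term of an ordered sort is *closed* if it contains no variable of an ordered sort. It is *flat* if it has the form $x$ or $f(x,\bar t)$, where $x$ is a variable of an ordered sort and $\bar t$ are terms of parameter sorts.

**Definition 4.1 (OC).** A sentence in negation normal form with only universal quantifiers is in OC if:

1. functions into parameter sorts take only parameter arguments, and form no cycle among the parameter sorts;
2. every function or relation symbol, except the orders and equality, has at most one argument of an ordered sort;
3. no subformula has two free variables of ordered sorts; and
4. in every literal $t\approx t'$ or $\neg(t\prec t')$ over an ordered sort that is not a sink, both terms are flat or one is closed.

Condition 4 does not restrict the literals $t\prec t'$ and $t\not\approx t'$, or literals of other relations.

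The running example is in OC. So is every OSC formula after skolemization. Indeed, its Skolem functions need only parameter arguments [9], so all resulting terms of the ordered sort are flat or closed. Skolemization changes neither domains nor orders.

**Definition 4.2 (Intended Models).** A *semantics* is a pair $(O^\downarrow,O^\uparrow)$ of sets of orders. A model is *intended* if $\prec$ is well-founded for each ${\prec}\in O^\downarrow$, and $\succ$ is well-founded for each ${\prec}\in O^\uparrow$. A sort is *declared finite* if it has an order in $O^\downarrow\cap O^\uparrow$.

We prove the following.

**Theorem 4.3 (Completeness of Induction).** Given $\varphi\in\mathrm{OC}$ and a semantics, one can compute in polynomial time a conjunction $\Xi$ of induction axioms over the vocabulary of $\varphi$ such that
$$\varphi\text{ has an intended model}\iff\varphi\land\Xi\text{ is satisfiable}.$$
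It consists of one instance of $\xi^\prec_{\min}$ for each ${\prec}\in O^\downarrow$ and one instance of $\xi^\prec_{\max}$ for each ${\prec}\in O^\uparrow$.

**Theorem 4.4 (Decidability and Complexity).** Given $\varphi\in\mathrm{OC}$ and a semantics, deciding whether $\varphi$ has an intended model is 3EXPTIME-complete. Without parameter sorts it is EXPTIME-complete. Both statements also hold for OSC, under each of the standard, well-founded and finite semantics.

**Theorem 4.5 (Small Models).** If $\varphi\in\mathrm{OC}$ has no parameter sorts and has an intended model, then it has one in which each sort declared finite has at most $2^{2^{\mathrm{poly}(|\varphi|)}}$ elements. There are single-sorted OC sentences of size $\mathrm{poly}(n)$ that have finite models, but none with fewer than $2^{2^n-1}$ elements.

### 4.1 Eliminating Parameter Sorts

Let $\mathrm{OC}^\star$ consist of the OC sentences $\bigwedge_s\forall x{:}s.\ \varphi_s(x)$ with no parameter sorts, where each $\varphi_s$ is quantifier-free and all relation symbols other than the orders are unary. The next reduction adapts the one in [8].

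**Lemma 4.6.** From $\varphi\in\mathrm{OC}$ one can compute $\varphi^\star\in\mathrm{OC}^\star$ such that a model of either gives a model of the other with the same ordered domains and orders. The resulting model of $\varphi$ has finite parameter sorts. The computation takes doubly exponential time, and polynomial time if there are no parameter sorts.

*Proof.* By condition 1, the set $\Theta$ of ground terms of parameter sorts is finite. Its size is at most doubly exponential, since term depths and arities are bounded by the input size. Expand each parameter quantifier into a conjunction over $\Theta$.

For each symbol $\sigma$ with an ordered argument or result, and each tuple $\bar\theta$ from $\Theta$ for its parameter arguments, introduce a symbol $\sigma_{\bar\theta}$. Replace each atom over $\Theta$ by a propositional letter. Add clauses saying that:

- the letters for $\theta\approx\theta'$ define a congruence on $\Theta$, respected by the other letters; and
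- $\sigma_{\bar\theta}$ and $\sigma_{\bar\theta'}$ coincide when $\bar\theta\approx\bar\theta'$.

The new equalities are between flat terms or constants, so condition 4 is preserved.

Drop vacuous quantifiers. By condition 3, each remaining subformula $\forall x.\chi$ is a sentence, and it occurs positively. Working from the inside out, replace it by a fresh letter $\beta$ and conjoin $\forall x.(\neg\beta\lor\chi)$. Finally, encode each letter as $P(c)$ with a fresh predicate $P$, and group the conjuncts by sort.

A model $M\models\varphi$ gives $M^\star\models\varphi^\star$ as follows. Interpret $\sigma_{\bar\theta}$ as $\sigma(\cdot,\bar\theta)$, and make each fresh predicate everywhere true or everywhere false according to the sentence it represents. Conversely, a model of $\varphi^\star$ gives a model of $\varphi$ whose parameter elements are the congruence classes of $\Theta$. ∎

## 5 The Descent Game

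Until Section 6.4, fix $\varphi\in\mathrm{OC}^\star$ and a semantics.

### 5.1 Terms, Anchors and Types

A *word* is a well-sorted composition of function symbols, possibly empty. Fix a finite set $K$ of words and a finite set $G$ of ground terms such that:

- $K$ contains the empty words and all function symbols, and is closed under contiguous subwords;
- $G$ contains all constants and all ground terms of $\varphi$, and is closed under subterms; and
- every term in $\varphi$ or in $G$ has the form $p(x)$ or $p(c)$ with $p\in K$.

The least such sets have polynomial size. For $x$ of sort $s$, define the following sets of well-sorted terms:
$$U_s=\{x\}\cup\{f(x): f\text{ a function symbol}\}\cup G,$$
$$W_s=\{p(u):p\in K,\ u\in U_s\},\qquad B_s=\{p(u):p\in K,\ u\in\{x\}\cup G\}.$$
Let $m=\max_s|W_s|$, and write $t[u]$ for $t[u/x]$. If $u\in U_s$ has sort $s'$ and $t\in B_{s'}$, then $t[u]\in W_s$.

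An element of a structure is an *anchor* if it equals $p(a)$ for some $p\in K$ and some $a$ of a sort declared finite. We write $A(z)$ for this property. Each order $\prec$ has a *coarse order* $\sqsubset$, where $z\sqsubset z'$ means that $z\prec z'$ and the closed interval $[z,z']$ contains an anchor. Both $A$ and $\sqsubset$ are first-order definable.

The coarse order is a strict weak order. Its classes are the single anchors and the maximal convex sets without anchors.

**Definition 5.1 (Types).** A *type* of sort $s$ is a truth assignment to the atoms $t\approx t'$, $P(t)$, $t\prec t'$, $A(t)$ and $t\sqsubset t'$ over $W_s$ such that:

- **(T1)** $\approx$ is an equivalence respected by all these relations, and $u\approx u'$ implies $p(u)\approx p(u')$ for $u,u'\in U_s$ and $p\in K$.
- **(T2)** Each $\prec$ totally orders the $\approx$-classes of its sort. Its coarse order is a strict weak order contained in $\prec$. If $t\prec t'$, and $A(t)$ or $A(t')$ holds, then $t\sqsubset t'$.
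- **(T3)** $A(t)$ holds if the sort of $t$ is declared finite. If $s$ is declared finite, then $A(p(x))$ holds for all $p\in K$ with source $s$.
- **(T4)** $\varphi_s$ is true.

Let $\tau$ have sort $s$, and let $u\in U_s$ have sort $s'$. A type $\tau'$ of sort $s'$ is a *$u$-successor* of $\tau$ if $\tau'(\alpha)=\tau(\alpha[u])$ for every atom $\alpha$ over $B_{s'}$.

In any model of $\varphi$, intended or not, each element $a$ has a type $\mathrm{tp}(a)$, and $\mathrm{tp}(u(a))$ is a $u$-successor of $\mathrm{tp}(a)$.

### 5.2 Plays and Strategies

The *watched* relations are $\prec$ for ${\prec}\in O^\downarrow$, $\succ$ for ${\prec}\in O^\uparrow$, and all coarse orders and their inverses.

Builder starts by choosing a type $\tau_0$. At a type $\tau_i$ of sort $s_i$, Spoiler chooses a move $u_i\in U_{s_i}$, and Builder chooses a $u_i$-successor $\tau_{i+1}$. Builder loses if she has no choice available.

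Let $R$ be an order, a coarse order, or the inverse of either. An *$R$-thread* of an infinite play is a sequence $(t_i)_{i\ge i_0}$ of terms $t_i\in W_{s_i}$ such that, for all $i\ge i_0$,
$$t_{i+1}\in B_{s_{i+1}}\quad\text{and}\quad\tau_i\models t_{i+1}[u_i]\le_R t_i .$$
It is an *$R$-descent* if infinitely many of these inequalities are strict. Spoiler wins an infinite play iff it has an $R$-descent for some watched $R$.

**Lemma 5.2.** In time exponential in the size of $\varphi$, $K$ and $G$, one can determine the winner and compute the corresponding finite graph, whose vertices $h$ carry types $\tau_h$:

- A *Builder graph* is non-empty. For each move $u$, each vertex $h$ has one $u$-edge, which leads to a vertex carrying a $u$-successor of $\tau_h$. No infinite path has a watched descent.
- In a *Spoiler graph*, every type occurs. Each vertex $h$ has a move $u_h$, and one out-neighbor for each $u_h$-successor of $\tau_h$. Every infinite path has a watched descent.

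*Proof.* A Büchi automaton with polynomially many states reads the pairs $(\tau_i,u_i)$, guesses a watched relation and a thread, and signals the strict steps. Determinize it and take the product with the game. This gives a parity game of exponential size with polynomially many priorities. Take the part reachable under a positional winning strategy. The claims about paths hold because the existence of a descent does not depend on any finite prefix. ∎

### 5.3 Valuations

A *type tree* is a rooted tree with a type $\tau_v$ at each node and a move on each edge, such that a child reached by move $u$ carries a $u$-successor of its parent's type. A play is a type tree with one branch.

An *$R$-valuation* $\nu$ maps the pairs $(v,t)$, where $t$ is a term of $\tau_v$ of the sort of $R$, into a linear order. It must satisfy
$$\nu(v,t)<\nu(v,t')\iff\tau_v\models t<_Rt',$$
and $\nu(v',t)=\nu(v,t[u])$ whenever $v'$ is a $u$-child of $v$, of sort $s'$, and $t\in B_{s'}$.

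The next lemma adapts arguments known for constraint sequences [4, 11]. In particular, the exponential spacing in (c) follows the idea of the data-assignment function of [11].

**Lemma 5.3.** Let $T$ be a type tree.

(a) $T$ has an $R$-valuation into $\mathbb Q$.

(b) If no branch has an $R$-descent, then $T$ has an $R$-valuation into an ordinal.

(c) If $T$ is the unfolding of a graph with $N$ vertices, and no branch has an $R$-descent or an $R^{-1}$-descent, then $T$ has an $R$-valuation with at most $(m+1)^{2Nm+2}$ values.

*Proof.* (a) We define a valuation $q$ into $(0,1)$ from the root down. At a child of sort $s'$, the terms of $B_{s'}$ and the terms equivalent to them inherit their values from the parent. The successor condition makes these values consistent with the child's type.

Call the inherited values, together with $0$ and $1$, *old*. At the root only $0$ and $1$ are old. The type places each remaining class in a gap between consecutive old values. Space the classes evenly within each gap.

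(b) Form a directed graph $\Gamma_R$ on the pairs $(v,t)$ with the following edges:

- an edge $(v,t)\to(v,t')$ whenever $\tau_v\models t'\le_Rt$, called *strict* if $\tau_v\models t'<_Rt$;
- edges in both directions between each $(v,t[u])$ and the pair $(v',t)$ that inherits its value.

The value of $q$ never increases along an edge, and it decreases exactly on strict edges.

Suppose a walk has infinitely many strict edges. It then visits each pair, and hence each tree node, finitely often. Let $v_0$ be the visited node nearest the root. Inductively, after its last visit to $v_i$, the walk enters a child $v_{i+1}$ at some pair $(v_{i+1},t_{i+1})$ and stays in that subtree. The values $q(v_i,t_i)$ for $i\ge1$ are non-increasing and decrease infinitely often. Since $q$ is a valuation, $(t_i)_{i\ge1}$ is an $R$-descent, a contradiction.

Hence reachability by a walk with at least one strict edge is well-founded, and has an ordinal rank function. Strict edges lower the rank, and pairs joined in both directions have equal rank. The rank is therefore an $R$-valuation.

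(c) Put $L=Nm$ and $b=m+1$. Call a walk *forward* if it never moves from a node to its parent. A forward walk in $\Gamma_R$ has at most $L$ strict edges. Otherwise two of them start at pairs $(v,t)$ and $(v',t)$, where $v$ and $v'$ are copies of the same vertex. As $q$ decreases between them, $v'$ is a proper descendant of $v$. Repeating this segment gives a walk of the kind excluded in (b). The same bound holds in $\Gamma_{R^{-1}}$.

For a value $y$ of $q$ at $v$, let $d_v(y)$ be the largest number of strict edges on a forward walk in $\Gamma_R$ that starts at $v$ with value $y$. Define $e_v(y)$ likewise in $\Gamma_{R^{-1}}$, and set $d_v(1)=e_v(0)=L+1$. Then $d_v$ is strictly increasing and $e_v$ is strictly decreasing. On old values, neither function increases from parent to child.

We claim that for all $y<y'$ among $0$, $1$ and the values at $v$,
$$y'-y\ \ge\ b^{\,e_v(y)+d_v(y')-2L-2}.$$
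We use induction on the depth of $v$. If both values are old, the claim follows from the parent, or at the root from $y'-y=1$.

Otherwise, let $[z,z']$ be the least interval with old endpoints that contains $[y,y']$. By even spacing, $[y,y']$ covers at least a $1/b$ fraction of each gap within $[z,z']$. Thus $y'-y\ge(z'-z)/b$. The exponent for $(y,y')$ is at least one less than that for $(z,z')$, so the claim follows.

Distinct values at a node therefore differ by at least $b^{-2L-2}$, and $\lfloor b^{2L+2}q\rfloor$ is the required valuation. ∎

## 6 Completeness of Induction

### 6.1 The Axioms

A *measure* on sort $s$ is a pair $\rho=(R,t)$, where $R$ is watched and $t\in W_s$ has the sort of $R$. It compares elements through $t$. In particular, $a\sim_\rho a'$ means $t(a)\sim_Rt(a')$. With $\alpha$ ranging over the atoms of Definition 5.1 and $\rho$ over the measures on $s$, put
$$\mathrm{Cell}_s(x;y,y')\ \triangleq\ \bigwedge_\alpha\big(\alpha(x)\leftrightarrow\alpha(y)\big)\land\bigwedge_\rho\big(y\sim_\rho y'\to x\sim_\rho y\big).$$
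Here $A$ and $\sqsubset$ stand for their definitions.

**Definition 6.1 (Axioms for $\mathrm{OC}^\star$).** For each sort $s$, term $t\in W_s$, and order $\prec$ on the sort of $t$, let
$$\zeta(z)\triangleq\exists x.\ \mathrm{Cell}_s(x;y,y')\land z\approx t(x).$$
The conjunction $\Xi_0$ contains $\xi^\prec_{\min}[\zeta]$ if ${\prec}\in O^\downarrow$, and $\xi^\prec_{\max}[\zeta]$ if ${\prec}\in O^\uparrow$.

In addition, take each direction ${\lhd}\in\{\prec,\succ\}$ and each $p\in K$ leading from a sort declared finite to the sort of $t$. Fix an order ${<}\in O^\downarrow\cap O^\uparrow$ on the source of $p$, and let
$$\begin{aligned}
\eta(a)&\triangleq\exists z.\ \zeta(z)\land z\unlhd p(a),\\
\eta_1(a)&\triangleq\eta(a)\land p(a)\unlhd p(a_0),\\
\eta_2(a)&\triangleq\eta(a)\land\forall a'.\ \big(\eta(a')\land a'<a\big)\to p(a)\lhd p(a').
\end{aligned}$$
Then $\Xi_0$ also contains $\xi^<_{\min}[\eta_1]$ and $\xi^<_{\max}[\eta_2]$. The schemata close $y$, $y'$ and $a_0$ universally.

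**Lemma 6.2 (Soundness and Completeness).** The following are equivalent:

1. $\varphi$ has an intended model;
2. $\varphi\land\Xi_0$ is satisfiable;
3. Builder wins the descent game.

The proof uses one lemma for each player.

**Lemma 6.3.** If there is a Builder graph with $N$ vertices, then $\varphi$ has an intended model. Its sorts declared finite have at most $2^{N\cdot\mathrm{poly}(|\varphi|,m)}$ elements.

**Lemma 6.4.** If there is a Spoiler graph, then $\varphi\land\Xi_0$ is unsatisfiable.

*Proof of Lemma 6.2.* Intended models satisfy $\Xi_0$, so 1 implies 2. By Lemmas 5.2 and 6.4, 2 implies 3. By Lemmas 5.2 and 6.3, 3 implies 1. ∎

### 6.2 Models from Builder Graphs

*Proof of Lemma 6.3.* Unfold the graph into a type tree, and write $vu$ for the $u$-child of $v$.

*Values.* Fix an order $\prec$. Lemma 5.3(c) gives a valuation $\kappa$ of its coarse order with finitely many values. Parts (a) and (b) give a $\prec$-valuation $o$ into a linear order $D$, which we take to be

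- an ordinal, if ${\prec}\in O^\downarrow$;
- a reversed ordinal, if ${\prec}\in O^\uparrow\setminus O^\downarrow$;
- $\mathbb Q$, otherwise.

Fix $d_0\in D$ and define, with pairs ordered lexicographically,
$$\nu_\prec(v,t)=\begin{cases}(\kappa(v,t),d_0)&\text{if }\tau_v\models A(t),\\(\kappa(v,t),o(v,t))&\text{otherwise.}\end{cases}$$

This is a $\prec$-valuation. Equal and inherited terms get equal values, since they agree on $\kappa$, $o$ and $A$. If $\tau_v\models t\prec t'$, then $\kappa(v,t)\le\kappa(v,t')$ by (T2). If these two values are equal, then (T2) shows that neither term is an anchor, so $o$ orders them correctly.

Anchors receive only finitely many values. The range of $\nu_\prec$ is well-founded in each direction in which $D$ is.

*Elements.* The *label* $\lambda(v,t)$ consists of the values $\nu_\prec(v,t)$ for all orders on the sort of $t$, together with the set of predicates true of $t$ in $\tau_v$. For terms of the same sort,
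$$\lambda(v,t)=\lambda(v,t')\iff\tau_v\models t\approx t'. \tag{1}$$

For a move $u$ at $v$, define the *record*
$$\mathrm{rec}(v,u)=\big(\lambda(v,p(u))\big)_p,$$
where $p$ ranges over the words of $K$ applicable to $u$. The *head* $\mathrm{hd}(r)$ of a record $r$ is its entry at the empty word.

The successor and inheritance conditions give $\mathrm{rec}(v,u)=\mathrm{rec}(vu,x)$. They also show that for $g\in G$ the record $\mathrm{rec}(v,g)$ is independent of $v$; call it $r_g$. By (T1),
$$\tau_v\models u\approx u'\quad\text{implies}\quad\mathrm{rec}(v,u)=\mathrm{rec}(v,u'). \tag{2}$$

Define $M$ as follows. Its elements of sort $s$ are the records $\mathrm{rec}(v,x)$ of the nodes of sort $s$. Such nodes exist because every constant is a move. For each element $r$, choose a node $v_r$ with $r=\mathrm{rec}(v_r,x)$, and set
$$c^M=r_c,\qquad f^M(r)=\mathrm{rec}(v_r,f(x)).$$
Predicates are read from heads. Each order $\prec$ compares the $\nu_\prec$-components of heads. It breaks ties by a reversed well-order if ${\prec}\in O^\uparrow$, and by a well-order otherwise.

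By (T3), every entry in a record of a sort declared finite is the label of an anchor. Such a sort is thus finite, and Lemma 5.3(c) gives the stated bound. This covers the orders in $O^\downarrow\cap O^\uparrow$. The other requirements of the semantics follow from the choice of $D$ and of the tie-breaking.

*Satisfaction.* For $p\in K$, the head of $p^M(r)$ is the entry $r(p)$. This follows by induction on the length of $p$. If $p=p'\circ f$, then $p'\in K$, and
$$\mathrm{hd}(p^M(r))=\big(f^M(r)\big)(p')=\lambda(v_r,p'(f(x)))=r(p).$$
Hence for each element $r$ of sort $s$, and each term $t$ in $\varphi_s$ or in $G$,
$$\mathrm{hd}(t^M(r))=\lambda(v_r,t). \tag{3}$$

If an element $r'$ has the same head as $r_g$, then $\tau_{v_{r'}}\models x\approx g$ by (1), so $r'=r_g$ by (2). Therefore $g^M=r_g$, and no other element has that head.

We show that every literal of $\varphi_s$ that is true in $\tau_{v_r}$ is true of $r$ in $M$. For $P(t)$, $\neg P(t)$, $t\prec t'$ and $t\not\approx t'$, this follows from (3).

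For a literal $t\approx t'$, the two values have the same head by (1) and (3). Condition 4 leaves three cases.

- The sort is a sink. Then a record consists only of its head.
- One term is ground. Then only one element has that head.
- Both terms are flat. Then their values are $\mathrm{rec}(v_r,t)$ and $\mathrm{rec}(v_r,t')$, which coincide by (2).

For a literal $\neg(t\prec t')$, the type satisfies $t'\prec t$ or $t\approx t'$, and the same arguments apply. Since $\varphi_s$ is in negation normal form, (T4) gives $M\models\varphi$. ∎

### 6.3 Refutations from Spoiler Graphs

Suppose that $M\models\varphi\land\Xi_0$. A *cell* is a set of the form
$$\{a:\mathrm{tp}(a)=\mathrm{tp}(y)\text{ and }a\sim_\rho y\text{ for all }\rho\in I\},$$
where $y$ is an element of $M$ and $I$ is a set of measures on its sort.

For a cell $C$, let $I(C)$ be the set of measures under which all its members are equivalent. Then $C$ is determined by $I(C)$ and any one member. A proper subcell has a strictly larger set $I(\cdot)$, so there is no infinite strictly decreasing sequence of cells.

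**Lemma 6.5.** Every cell has a minimal element with respect to every measure on its sort.

*Proof.* Let $C$ be a cell of sort $s$, and let $(R,t)$ be a measure. We use induction on the number of measures outside $I(C)$. Fix $y\in C$.

Suppose every $a\in C$ satisfies $a\sim_\rho y$ for some $\rho\notin I(C)$. Then $C$ is a finite union of proper subcells, and the induction hypothesis applies.

Otherwise, some $y'\in C$ is equivalent to $y$ under exactly the measures in $I(C)$. Then $\mathrm{Cell}_s(x;y,y')$ defines $C$, and $\zeta$ defines $Z=t(C)$. We need an $R$-minimal element of $Z$. If $R$ is an order or its inverse, the corresponding axiom for $\zeta$ supplies one.

It remains to treat the case where $R$ is the coarse order of some $\prec$, or its inverse. Let $\lhd$ be $\prec$ or $\succ$ accordingly. For $p$ as in Definition 6.1, let $Y_p$ be the set defined by $\eta$.

We first show that if $Y_p\ne\emptyset$, then $p(Y_p)$ has a $\lhd$-least element. For any $a_0\in Y_p$, the axiom for $\eta_1$ gives a $<$-least $a\in Y_p$ with $p(a)\unlhd p(a_0)$. This $a$ satisfies $\eta_2$. The axiom for $\eta_2$ therefore gives a $<$-greatest element $a^*$ satisfying $\eta_2$, which does not depend on $a_0$. Since $a\le a^*$, we have $p(a^*)\unlhd p(a)\unlhd p(a_0)$. So $p(a^*)$ is least.

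The finite union $\bigcup_pp(Y_p)$ is exactly the set of anchors $w$ such that $z\unlhd w$ for some $z\in Z$. If it is empty, then no two members of $Z$ are $R$-related, and each is minimal. Otherwise let $w$ be its $\lhd$-least element.

- If some $z\in Z$ satisfies $z\lhd w$, then $z$ is $R$-minimal. Indeed, $z'<_Rz$ with $z'\in Z$ would give an anchor $w'$ with $z'\unlhd w'\unlhd z\lhd w$.
- If there is no such $z$, then $w$ is the $\lhd$-least element of $Z$, and so is $R$-minimal. ∎

Now let $H$ be a Spoiler graph. A *configuration* is a pair $(h,a)$ with $\mathrm{tp}(a)=\tau_h$. It *steps* to $(h',u_h(a))$, where $h'$ is the out-neighbor of $h$ that carries $\mathrm{tp}(u_h(a))$.

The following is a version, for several relations, of Ben-Amram's construction of singleton thread preservers [1]. We give a direct proof.

**Lemma 6.6.** Let $H'$ be a strongly connected subgraph of $H$ with at least one edge. There are a watched relation $R$ and terms $t_h$ of $\tau_h$, for $h\in H'$, such that every step $(h,a)\to(h',a')$ along an edge of $H'$ satisfies
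$$t_{h'}(a')\le_Rt_h(a).$$
For some edge of $H'$, the inequality is strict on every step along it.

*Proof.* A *token* is a triple $(h,R,\gamma)$, where $h\in H'$, the relation $R$ is watched, and $\gamma$ is a $\sim_R$-class of terms of $\tau_h$.

Tokens move along an edge $h\to h'$ as follows. Let $s'$ be the sort of $\tau_{h'}$. Among the $t\in B_{s'}$ with $t[u_h]\le_R\gamma$ in $\tau_h$, choose one for which $t[u_h]$ is greatest. The token moves to $(h',R,[t])$, which is well defined by the successor condition. The move is *strict* if $t[u_h]<_R\gamma$. If there is no such $t$, the token becomes a dead token $(h',\dagger)$ and stays dead.

Consider the bottom strongly connected components of this finite graph of tokens, and fix $h_0\in H'$. Any token over $h_0$ is taken into a bottom component by some closed path at $h_0$. Treating the tokens one after another and concatenating the paths, we get a non-empty closed path $\pi$ that does this for all of them.

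We claim that some token, placed at some position of $\pi^\omega$, makes infinitely many strict moves. The play $\pi^\omega$ has a watched descent $(t_i)$. Take a rational valuation for its relation, and let $y_i$ be the value of $t_i$. The sequence $(y_i)$ is non-increasing and not eventually constant.

Place a token on $t_j$ at position $j$. By induction, at each $i\ge j$ it is alive with a value in $[y_i,y_j]$, since $t_{i+1}$ is a candidate for its next move. If the claim fails, its value stabilizes at some $c_j$. Then $c_j>y_i\ge c_i$ for all large $i$, so there are infinitely many distinct $c_j$. Each of them is a value at every sufficiently late position. But a position has at most $m$ values, which proves the claim.

By the choice of $\pi$, some bottom component $Z$ therefore contains a strict move. Its tokens are alive, share one relation $R$, and lie over all vertices of $H'$. Choose $t_h$ in the least class of $Z$ over $h$.

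If an edge $h\to h'$ moves $[t_h]$ to $[t]$, then each step along it satisfies
$$t_{h'}(a')\ \le_R\ t(a')\ =\ t[u_h](a)\ \le_R\ t_h(a).$$
Whether either inequality is strict depends only on the edge. If neither is strict on any edge, the tokens $[t_h]$ form a subset of $Z$ that is closed under moves and has no strict move. This subset must be all of $Z$, a contradiction. ∎

*Proof of Lemma 6.4.* Suppose both $M$ and $H$ exist. A *trap* is a non-empty set $X$ of configurations, closed under steps, such that each fiber $\{a:(h,a)\in X\}$ is empty or a cell. The set of all configurations is a trap. There are finitely many fibers, and each can shrink only finitely often, so there is a minimal trap $X$.

Let $H'$ consist of the vertices and edges used by steps from $X$. Each vertex of $H'$ has an outgoing edge. Restricting $X$ to a bottom component of $H'$ gives a trap, so $H'$ is strongly connected by minimality. Take $R$ and $t_h$ from Lemma 6.6.

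By Lemma 6.5, applied to each fiber, the values $t_h(a)$ for $(h,a)\in X$ have an $R$-minimal member $\mu$. Steps do not increase these values, so the configurations in $X$ with $t_h(a)\sim_R\mu$ form a trap. By minimality this trap is $X$. But some step from $X$ uses the strict edge of Lemma 6.6, and so produces a value below $\mu$, a contradiction. ∎

### 6.4 Compressing the Axioms

*Proof of Theorem 4.3.* Let $\varphi\in\mathrm{OC}$. We express the axioms for $\varphi^\star$ without constructing $\varphi^\star$.

*Shapes.* The *shape* of a word or term of $\varphi^\star$ is obtained by erasing its subscripts $\bar\theta$. Take the least $K$ and $G$ for $\varphi^\star$, and close them under changes of subscripts. The requirements of Section 5.1 still hold.

Each non-empty shape in $K$ or $G$ is a single symbol or a contiguous part of a term of $\varphi$ with its parameter arguments erased. So these sets have polynomially many shapes, each of polynomial length. The same is true of the sets $W_s$ and of the measures.

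*Defining $\Theta$.* List the parameter sorts as $s_1,\dots,s_k$ so that functions go from earlier to later sorts. Using the standard device for keeping a single recursive occurrence, let $\mathrm{Gen}_0=\top$ and let $\mathrm{Gen}_j(y_1,\dots,y_j)$ be
$$\exists\bar w.\ \Big(\bigvee_fy_j\approx f(\bar w_f)\Big)\land\forall z_1\dots z_{j-1}.\ \Big(\bigwedge_{i<j}z_i\in\{y_i\}\cup\bar w\Big)\to\mathrm{Gen}_{j-1}(z_1,\dots,z_{j-1}).$$
Here $f$ ranges over the constants and functions into $s_j$, the tuple $\bar w$ joins fresh tuples $\bar w_f$, and membership abbreviates a disjunction of well-sorted equalities.

By induction, $\mathrm{Gen}_j$ has polynomial size and says that all its arguments are values of ground terms. To test one variable, fill the other places with constants.

*Rewriting.* Modify the axioms $\Xi_0$ of $\varphi^\star$ as follows.

- Omit from $\mathrm{Cell}_s$ the atoms of the fresh predicates of Lemma 4.6. These predicates are constant in $M^\star$.
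- Write $\sigma(\cdot,\bar w)$ for $\sigma_{\bar\theta}$. Replace each conjunction in $\mathrm{Cell}_s$ over all subscripts of one shape by universal quantifiers relativized to $\mathrm{Gen}_k$. Treat the disjunction that defines $A$ likewise, with existential quantifiers.
- Leave the subscripts of the $t$ and $p$ that index an axiom as free variables. The schema closes them universally.

This yields polynomially many induction axioms of polynomial size, computable directly from $\varphi$. Intended models satisfy them. Conversely, if $M\models\varphi$ satisfies them, then $M^\star\models\varphi^\star\land\Xi_0$. By Lemmas 6.2 and 4.6, $\varphi$ then has an intended model.

*Merging.* Two instances $\xi[\psi_1]$ and $\xi[\psi_2]$ for the same order and direction both follow from
$$\xi\big[(w\approx w'\land\psi_1)\lor(w\not\approx w'\land\psi_2)\big],$$
where $w,w'$ are fresh variables of the sort of that order. If the sort has at least two elements, instantiate $w,w'$ with equal and with distinct elements. If it has one element, every instance holds. Repeating this step leaves one axiom of polynomial size per order and required direction. ∎

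## 7 Complexity Analysis

### 7.1 The Decision Problem

*Proof of Theorem 4.4.* Lemmas 5.2 and 6.2, with the least $K$ and $G$, decide $\mathrm{OC}^\star$ in exponential time. Lemma 4.6 then gives both upper bounds.

For the lower bounds we use alternating Turing machines [3]. Every language in 3EXPTIME is decided by an always-halting alternating machine with binary branching whose configurations are words of length $2^{2^n}$, with $n$ polynomial in the input length. These words have end markers $\#$ that are never scanned, and the state is attached to the scanned letter. Two local rules $\delta_0,\delta_1$ compute each inner letter of the two successors from three adjacent letters.

Use parameter sorts $s_0,\dots,s_n$, constants $0,1$ of sort $s_0$, and pairing functions $s_i\times s_i\to s_{i+1}$. The $2^{2^n}$ terms of sort $s_n$ built from these, in lexicographic order, are the tape positions. Each sort has relations $\mathit{First}$, $\mathit{Last}$ and $\mathit{Next}$. Assert $\mathit{First}(0)$, $\mathit{Last}(1)$, $\mathit{Next}(0,1)$, and at each level the universal closures of
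$$\begin{gathered}
\mathit{First}(a)\land \mathit{First}(b)\to \mathit{First}\langle a,b\rangle,\qquad \mathit{Last}(a)\land \mathit{Last}(b)\to \mathit{Last}\langle a,b\rangle,\\
\mathit{Next}(b,b')\to \mathit{Next}(\langle a,b\rangle,\langle a,b'\rangle),\\
\mathit{Next}(a,a')\land \mathit{Last}(b)\land \mathit{First}(b')\to \mathit{Next}(\langle a,b\rangle,\langle a',b'\rangle).
\end{gathered}$$
These force all true positive facts about positions.

The ordered sort has a constant $c$, functions $f_0,f_1$, a predicate $\mathit{Acc}$, and a relation $C_\alpha(x,w)$ for each letter $\alpha$. Let $\#\alpha_1\dots\alpha_k$ be the initial configuration up to and including its first unscanned blank $\square$. Assert $\mathit{Acc}(c)$ and the universal closures of
$$\begin{gathered}
\mathit{First}(w)\lor \mathit{Last}(w)\to C_\#(x,w),\\
\mathit{First}(w_0)\land\textstyle\bigwedge_{i<k}\mathit{Next}(w_i,w_{i+1})\to\bigwedge_{i=1}^kC_{\alpha_i}(c,w_i),\\
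\mathit{Next}(w,w')\land \mathit{Next}(w',w'')\land C_\square(c,w)\to C_\square(c,w'),\\
\mathit{Next}(w,w')\land \mathit{Next}(w',w'')\land C_\alpha(x,w)\land C_\beta(x,w')\land C_\gamma(x,w'')\to C_{\delta_j(\alpha,\beta,\gamma)}(f_j(x),w').
\end{gathered}$$
Finally, let $\mathit{Acc}(x)\land C_\alpha(x,w)$ imply

- $\mathit{Acc}(f_0(x))\land \mathit{Acc}(f_1(x))$, if $\alpha$ carries a universal state;
- $\mathit{Acc}(f_0(x))\lor \mathit{Acc}(f_1(x))$, if it carries an existential state;
- $\bot$, if it carries a rejecting state.

The conjunction is an OSC formula of polynomial size.

Consider any model, and a term over $c,f_0,f_1$ that names a node of the computation tree. Induction on the term shows that it satisfies $C_\alpha$ at each position where its configuration has the letter $\alpha$. Induction from the leaves then shows that it satisfies $\mathit{Acc}$ only if its configuration is accepting. So the machine accepts.

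Conversely, suppose the machine accepts. Interpret the parameter sorts by the terms above, with the exact position relations. Let the ordered sort consist of all words of length $2^{2^n}$ with end markers, in any order. Let $c$ be the initial configuration, let $C_\alpha$ give the letters, and let $f_j$ apply $\delta_j$. Let $\mathit{Acc}$ hold of the reachable accepting configurations. This is a finite model, so it is intended under every semantics.

For polynomial alternating space, use a separate unary predicate for each letter and position, and no parameter sorts. The same argument gives EXPTIME-hardness. ∎

### 7.2 The Size of Finite Sorts

*Proof of Theorem 4.5.* The upper bound follows from Lemmas 4.6, 5.2, 6.2 and 6.3.

For the lower bound, let $n$ unary predicates encode a number $\mathit{cnt}(x)<2^n$. Assert $P(c)$ and $\mathit{cnt}(c)=2^n-1$. For every $x$ in $P$, assert $\mathit{lo}(x)\prec \mathit{hi}(x)$. If also $\mathit{cnt}(x)>0$, require that $f_0(x)$ and $f_1(x)$ lie in $P$ and have number $\mathit{cnt}(x)-1$, and that
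$$\mathit{lo}(x)\prec \mathit{lo}(f_0(x)),\qquad \mathit{hi}(f_0(x))\prec \mathit{lo}(f_1(x)),\qquad \mathit{hi}(f_1(x))\prec \mathit{hi}(x).$$
This is an OC sentence of polynomial size. By induction, for $x$ in $P$ the interval $[\mathit{lo}(x),\mathit{hi}(x)]$ has at least $2^{\mathit{cnt}(x)}$ elements.

For a finite model, let $P$ be the full binary tree of depth $2^n-1$. Add an entry event $\mathit{lo}(x)$ and an exit event $\mathit{hi}(x)$ for each tree node, and order the events by depth-first traversal. Complete the order and the functions arbitrarily. ∎

For single-sorted OSC, the bound in [9] is singly exponential. Finite models can thus be exponentially larger in OC, although both single-sorted decision problems are EXPTIME-complete.

### 7.3 Limits of Induction

The complete axioms of [9] apply induction to conjunctions of literals. Ours apply it to quantified formulas, and this cannot be avoided.

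**Claim 7.1.** There are an OC sentence and a semantics such that the sentence has no intended model, yet is satisfiable together with all axioms of that semantics whose induction formula is quantifier-free.

*Proof.* Take $f\colon s\to s$ and $g\colon s\to s'$, with one order on each sort, both in $O^\downarrow$, and let $O^\uparrow=\emptyset$. The sentence $\forall x.\ g(f(x))\prec g(x)$ has no intended model.

Interpret $s$ as $\mathbb N$ with $f$ the successor. Interpret $s'$ as $\mathbb N$ followed by a reversed copy of $\mathbb N$, and let $g(i)$ be the $i$-th element from the top. The sentence holds, as do all induction axioms on $s$.

A quantifier-free formula can only compare a variable of sort $s'$ with itself and with terms that do not contain it. It therefore defines a finite union of intervals with endpoints in $s'$. Every non-maximal element of $s'$ has a successor, so each non-empty such union has a least element. ∎

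Nor can condition 4 simply be dropped. Finite satisfiability is undecidable for one-variable universal sentences with unary functions and unrestricted equality [13], and it is recursively enumerable. Computable sound and complete axioms would make its complement recursively enumerable as well.

## 8 Related Work

**The OSC fragment.** OSC and the elimination of its other sorts are due to Elad, Padon and Shoham [8]. Theorems 4.3 and 4.4 extend the completeness and decidability results of Elad and Shoham [9], whose schemata we use unchanged and whose characterizations our types refine.

Their method has two properties that ours lacks. Their skolemized axioms stay inside the fragment, and their infinite models are symbolic structures over integer arithmetic, whereas ours are described by Builder graphs. The prefix orders and successor axioms of [10] are incomparable with OC.

Doets [7] proved that definable induction captures the first-order theory of well-orders with unary predicates. That setting has one order and no functions.

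**Order constraints on words and trees.** Abstracting values by local order types, and realizing regular sequences of such types, are established techniques. They are used for constraint LTL [4], for description logics and tree constraint automata [5, 6, 14], and for register games [11]. Exponential-time bounds over the integers appear in [6, 11, 14], and our game and Lemma 5.3 build on this line of work.

In those settings the ordered values are data attached to positions. In OC, ordered elements are themselves arguments of functions, and a finite sort may map to and from an infinite one. The records and anchors of Section 6.2 address these two differences.

**Termination and cyclic proofs.** Threads come from size-change termination [15]. Lemma 6.6, and the minimization that follows it, correspond to Ben-Amram's lexicographic ranking construction [1].

Infinite descent can be stronger than explicit induction [2]. Grotenhuis and Otten [12] translate cyclic proofs with a size-change condition into inductive proofs. Such a translation starts from a given proof, whereas the axioms of Theorem 4.3 are computed from the formula and its semantics alone.

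## 9 Conclusion

In the OC fragment, one polynomial-size induction axiom per order and required direction captures any combination of well-founded, upwards well-founded and finite semantics. The same argument decides satisfiability with optimal complexity, for OC and for OSC.

Our results concern total orders, and a well-founded sort may have order type larger than $\omega$. We leave open the extensions to partial orders and to sorts that must be isomorphic to the natural numbers. We have also not tested how well solvers handle the compressed axioms.
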